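# Exact Jeh–Widom SimRank in Subcubic Arithmetic Time, and the Cost of an Edge Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** SimRank scores two nodes by the similarity of their in-neighbours. Yu, Lin, Zhang and McCann showed that all pairs of *linearised* SimRank on $n$ nodes can be refreshed after an edge update in $O(Kn^2)$ time for $K$ iterations. That model drops the condition that each node has similarity one with itself. We study the original model of Jeh and Widom, which keeps it. Let $\omega$ be the matrix multiplication exponent.

(1) Storing $O(n^2)$ numbers, we update the exact fixed point in $n^{\omega+o(1)}$ arithmetic operations per edge.

(2) By updating from a suitable base matrix, we compute the exact fixed point from scratch in $O(n^{2.589})$ arithmetic operations, using recent bounds on rectangular multiplication. The same bound holds for all meeting times of the lazy pair walk of an irreducible Markov chain, where the best earlier bound was near-cubic.

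(3) We maintain the $K$-th iterate implicitly in $O(K^2n^2)$ operations per update and $O(Kn)$ per pair query.

(4) Given an unweighted graph and its old scores, finding all new scores after one insertion, to within $\Theta(n^{-2})$, is equivalent to integer matrix multiplication up to polylogarithmic factors.

(5) For deterministic algebraic algorithms on real-weighted graphs, (1) is optimal up to $n^{o(1)}$ among indexes of size $n^{2+o(1)}$. For $K=\lceil\log n\rceil$, the update bound in (3) is optimal up to polylogarithmic factors, even for one fixed pair and an index of unlimited size.

No hardness conjecture is used.

## 1 Introduction

SimRank [1] rests on two rules. Distinct nodes are similar when their in-neighbours are similar, and every node has similarity one with itself. Since links change, one would like to repair the scores instead of recomputing them. We consider the following problem.

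> **Problem** (Incremental SimRank, original model)
> **Given** a digraph, its Jeh–Widom scores, possibly an auxiliary index, and an edge update.
> **Retrieve** the Jeh–Widom scores of the new graph.

Yu et al. [2] solved this problem for the linearised model of Li et al. [3], in which the second rule is replaced by an additive constant on the diagonal. There an edge update gives a Sylvester equation with a right-hand side of rank at most two, so $K$ iterations change the scores by a matrix of rank $O(K)$. The two models give different scores [4], and the low-rank structure does not carry over.

**Example 1.** Let $x_1,\dots,x_q$ each have the two in-neighbours $g$ and $g'$. Let the only other edge be $o\to g$, and insert $o\to g'$. Write $J$ for the all-ones matrix and $C$ for the damping factor. In the linearised model, the scores among the $x_k$ change by a multiple of $J$. In the original model the diagonal cannot move, and they change by $\frac{C^2}{2}(J-I)$. For $q\ge2$ this matrix has full rank. ∎

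Two questions arise from [2]. The first is what an update costs in the original model. The second comes from the proposal in [2, Example 2] to compute SimRank from scratch by starting from a spanning tree and updating. Can such a scheme improve the worst-case complexity?

The second question is of most interest for the exact solution. Approximation by $K$ iterations already costs $Kn^{\omega+o(1)}$. The exact solution is a linear system in $\Theta(n^2)$ unknowns. The best bound we know for a system of this type is McAvoy's $O(n^3\log^2 n)$, for meeting times on undirected graphs [7].

### 1.1 Main Contributions

- We show that a rank-one change of the transition matrix changes the linear system for the diagonal correction by two ordinary matrix products. This gives exact updates in $n^{\omega+o(1)}$ arithmetic operations. (Section 3)
- We solve the original SimRank equation exactly in $O(n^{2.589})$ arithmetic operations on any weighted digraph. The spanning tree is replaced by a nearby matrix whose minimal polynomial has low degree. Meeting times follow. (Section 4)
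- We maintain the $K$-th iterate in $O(K^2n^2)$ operations per update, answering queries on demand. (Section 5)
- We prove three lower bounds. On the word RAM, the old scores alone do not make an update cheaper than matrix multiplication. In the algebraic model with real weights, neither does an index of size $n^{2+o(1)}$. In that model, even one exact score needs nearly quadratic time with an unlimited index. (Section 6)

The exact algorithms count arithmetic operations. We make no claim about their bit complexity or numerical stability, and we report no experiments.

## 2 SimRank Background

A graph has $n$ nodes and $m$ edges with positive weights, and loops are allowed. The entry $Q_{xy}$ of its backward transition matrix is the weight of $y\to x$ divided by the total weight entering $x$. A source, meaning a node without in-edges, has a zero row. An edge update changes one row of $Q$. Fix $C\in(0,1)$.

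We write $\circ$ for the entrywise product and $\operatorname{off}(X)$ for $X$ with its diagonal set to zero. Logarithms are binary. The notation $\tilde O$ hides logarithmic factors, and $O^*(f)$ means $O(fn^\varepsilon)$ for every $\varepsilon>0$.

### 2.1 The two models

The linearised scores solve $X=CQXQ^T+(1-C)I$. The Jeh–Widom scores are the unique solution of

$$S=I+C\operatorname{off}(QSQ^T).\tag{1}$$

The iterates $S_0=I$ and $S_{k+1}=I+C\operatorname{off}(QS_kQ^T)$ satisfy $\|S-S_K\|_{\max}\le C^{K+1}$ [6]. From now on, SimRank means (1).

### 2.2 Algebraic tools

Let $\omega(k)$ be the exponent of multiplying an $n\times n^k$ matrix by an $n^k\times n$ matrix, so $\omega=\omega(1)$. It is convex in $k$ and is unchanged if the three dimensions are permuted. Building on the bound $\omega\le 9/4$ [17], Uznański [18] showed that

$$\omega(k)=2\quad(k\le\tfrac12),\qquad \omega(k)\le 1+k+\tfrac1{4k}\quad(k\ge\tfrac12).\tag{2}$$

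Call a matrix *stable* if its spectral radius is below one. Let $\mathcal R$ be the ring of real rational functions without poles in the closed unit disc. The companion matrix of a monic polynomial $f$ represents multiplication by $z$ modulo $f$ in the monomial basis. We write $f^{\rm rev}(z)=z^{\deg f}f(1/z)$. We use three standard facts.

**(A)** Polynomial multiplication, division, modular inversion and interpolation in degree $\ell$ take $\tilde O(\ell)$ operations. So does extending a linear recurrence of order at most $\ell$ by $\ell$ terms [15].

**(B)** A Frobenius form $A=VFV^{-1}$ can be computed deterministically in $O^*(n^\omega)$ operations [14]. Here $F$ is block diagonal, and its blocks are the companion matrices of the invariant factors of $A$. These factors form a chain under divisibility. Linear systems can be solved within the same bound.

**(C)** Suppose $F$ is a stable Frobenius form, and $g$ is a ratio of polynomials of degree $O(n)$ whose denominator has no root in the closed unit disc. Then $g(F)b$ and $b^Tg(F)$ take $\tilde O(n)$ operations for any vector $b$. To see this, reduce $g$ modulo all block polynomials with a remainder tree. On each block the task is a modular multiplication or its transpose.

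## 3 Exact Edge Updates

### 3.1 The main idea

Put $A=\sqrt C\,Q$, which is stable. The number $\sqrt C$ is a constant of the algorithm. Following [4], write (1) as $S-ASA^T=\operatorname{diag}(d)$, where $d$ is the unknown diagonal correction. For any stable $A$ and any $n\times n$ matrices $P,B$, define

$$H(A;P,B)=\sum_{k\ge0}(PA^kB)\circ(PA^kB),\qquad H=H(A;I,I).$$

Since $S=\sum_kA^k\operatorname{diag}(d)(A^T)^k$, the unit diagonal of $S$ means that $Hd=\mathbf 1$. We maintain $H$, because the rest is cheap.

**Lemma 1.** *For stable $A$, the equation $X-AXA^T=Y$ can be solved in $O^*(n^\omega)$ operations. For $A=\sqrt C\,Q$, the matrix $H$ is nonsingular. Hence $S$ can be obtained from $Q$ and $H$ in $O^*(n^\omega)$ operations.*

*Proof.* By (B), we may change basis and assume $A=F$. Consider a block with polynomial $f=z^\ell+\sum_{j<\ell}c_jz^j$. Let $x_1,\dots,x_\ell$ and $y_1,\dots,y_\ell$ be the corresponding columns of $X$ and $Y$. With $x_0=0$, the equation reads

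$$x_j=y_j+F(x_{j-1}-c_{j-1}x_\ell).$$

Unrolling gives $f^{\rm rev}(F)x_\ell=\sum_jF^{\ell-j}y_j$. A product with $F$ costs $O(n)$. So Horner's rule and (C) give $x_\ell$, and the recurrence gives the other columns. All blocks together cost $\tilde O(n^2)$.

If $Hd=0$, the solution of $X-AXA^T=\operatorname{diag}(d)$ has zero diagonal. Then $X=C\operatorname{off}(QXQ^T)$, so $\|X\|_{\max}\le C\|X\|_{\max}$. Thus $X=0$ and $d=0$. ∎

### 3.2 Characterising the change to $H$

For $f,g\in\mathcal R$ with Taylor coefficients $f_k,g_k$, put $\langle f,g\rangle=\sum_kf_kg_k$. Let $R_A(z)=(I-zA)^{-1}$ and $\Phi_A=PR_AB$. Write $p_x$ for row $x$ of $P$ and $b_y$ for column $y$ of $B$. By definition,

$$H(A;P,B)_{xy}=\langle(\Phi_A)_{xy},(\Phi_A)_{xy}\rangle,\qquad \langle(\Phi_A)_{xy},g\rangle=p_x\,g(A)\,b_y.\tag{3}$$

The second identity turns a product of functions into a product of matrices. This separates the indices $x$ and $y$.

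**Theorem 1.** *Let $A$ and $\tilde A=A+UW^T$ be stable, where $U,W$ are $n\times r$. Put $\xi=zPR_{\tilde A}U$ and $\eta=W^TR_AB$. Then*

$$\big[H(\tilde A;P,B)-H(A;P,B)\big]_{xy}=\sum_{A'\in(A,\tilde A)}\ \sum_{i=1}^r\big(p_x\,\xi_{xi}(A')\big)\big(\eta_{iy}(A')\,b_y\big).\tag{4}$$

*If $r=O(n^\beta)$ with $0\le\beta\le1$, this matrix can be computed in $O^*(n^{\omega(1+\beta)})$ operations.*

*Proof.* The resolvent identity gives $\Phi_{\tilde A}-\Phi_A=\xi\eta$. By symmetry of the pairing, the left side of (4) equals

$$\Big\langle(\Phi_{\tilde A})_{xy}+(\Phi_A)_{xy},\ \sum_i\xi_{xi}\eta_{iy}\Big\rangle.$$

Now apply (3) to each of the two summands.

For the cost, compute Frobenius forms of $A$ and $\tilde A$. The entries of $\xi$ have denominator $\det(I-z\tilde A)$ and numerators of degree at most $n$. They are therefore determined by the matrices $P\tilde A^kU$ for $k<n$. Repeated squaring and doubling yield these matrices with $O(\log n)$ products of format at most $n\times n\times nr$. By (A), the numerators then cost $\tilde O(n^2r)$. The same applies to $\eta$.

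Write $A'=VFV^{-1}$. The corresponding term of (4) is

$$\big((p_xV)\,\xi_{xi}(F)\big)\big(\eta_{iy}(F)\,(V^{-1}b_y)\big).$$

By (C), all $2nr$ bracketed vectors cost $\tilde O(n^2r)$. Concatenate them over $i$. The sum over $i$, for all $x$ and $y$, is then one product of format $n\times nr\times n$. ∎

### 3.3 The update algorithm

Store the graph and $H$. On an update, do the following.

1. Write the change of $A$ as $UW^T$, with one column for each changed row.
2. Add (4) to $H$.
3. Solve $Hd=\mathbf 1$, and then solve $S-ASA^T=\operatorname{diag}(d)$.

Lemma 1 and Theorem 1 give correctness and the following bounds.

**Theorem 2.** *With $O(n^2)$ numbers stored between updates, the exact matrix $S$ can be maintained deterministically in $O^*(n^\omega)$ arithmetic operations per edge update. A batch that changes the in-edges of $n^\beta$ nodes costs $O^*(n^{\omega(1+\beta)})$.*

A new node is added by bordering $H$ with a diagonal entry 1 and then inserting its edges.

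## 4 Batch Computation by Incremental Updates

A forest is a convenient base graph because its transition matrix is nilpotent. A general graph may differ from every forest by a matrix of rank $\Omega(n)$. We therefore choose the base in the Frobenius basis, where cuts are cheap.

**Lemma 2.** *Let $F$ be a stable Frobenius form and let $1\le h\le n$. By changing at most $2n/h$ columns of $F$, we obtain a stable matrix $N$ that is block diagonal with companion blocks of size at most $h$. The polynomial of each block is a power of $z$ or an invariant factor of $F$.*

*Proof.* Keep the blocks of size at most $h$. In a block of size $\ell>h$, set to zero the last column and the columns numbered $h,2h,\dots$. This changes $\lceil\ell/h\rceil\le2\ell/h$ columns and leaves nilpotent shifts of size at most $h$. ∎

**Lemma 3.** *For such an $N$ with $h=\lceil n^{1-\beta}\rceil$, the matrix $H(N;P,B)$ can be computed in $O^*(n^{1-\beta+\omega(\beta)})$ operations.*

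*Proof.* For $s\ge1$, let $f_s$ be the largest invariant factor of $F$ of degree at most $\min(s,h)$, or 1 if there is none. Then $\mu=z^hf_h$ annihilates $N$, and $\ell=\deg\mu\le2h$.

*Step 1: compute $PN^kB$ for $k<\ell$.* We use the polynomial packing of Karczmarz and Sankowski [13]. Group the blocks into classes with sizes in $(s/2,s]$, where $s<2h$ is a power of two. A class has at most $2n/s$ blocks.

Take a block $F'$ of the class. Let $a$ and $b$ be the parts of $p_x$ and $b_y$ in this block, and put $\alpha_i=aF'^{\,i}e_1$. Since $e_{j+1}=F'^{\,j}e_1$ within the block, we have $aF'^{\,k}b=\sum_j b_{j+1}\alpha_{k+j}$. For $k<2s$, this is the coefficient of $z^{s+k}$ in

$$\Big(\sum_{i<3s}\alpha_iz^i\Big)\Big(\sum_jb_{j+1}z^{s-j}\Big).$$

The first factor depends only on $x$ and the block, and (A) gives it in $\tilde O(s)$ operations. The second depends only on the block and $y$.

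The contribution of the class for all $x,y$ and $k<2s$ is thus one product of polynomial matrices, with inner dimension at most $2n/s$ and degree $O(s)$. Evaluation and interpolation reduce it to $O(s)$ scalar products of the same format. Each of these splits into $O(h/s)$ products of format $n\times n^\beta\times n$.

The polynomial $z^sf_s$ annihilates the class and has degree at most $2s$. Its recurrence extends each entry to all $k<\ell$ in $\tilde O(h)$ operations. Summing over the $O(\log n)$ classes stays within the stated bound.

*Step 2: compute the pairings.* The function $g=(\Phi_N)_{xy}$ has denominator $\mu^{\rm rev}$ and a numerator of degree below $\ell$, so Step 1 determines it. The roots of $\mu$ lie inside the unit circle and those of $\mu^{\rm rev}$ lie outside. Hence we can compute the polynomial $\bar g=g\bmod\mu$. By (3),

$$H(N;P,B)_{xy}=p_x\,\bar g(N)\,b_y=\sum_{k<\ell}\bar g_k\,(PN^kB)_{xy}.$$

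This costs $\tilde O(h)$ per entry. ∎

**Theorem 3.** *Let*

$$\gamma=\min_{0\le\beta\le1}\max\{\,1-\beta+\omega(\beta),\ \omega(1+\beta)\,\}.$$

*For every stable $A$, the matrix $H(A;P,B)$ can be computed deterministically in $O^*(n^\gamma)$ arithmetic operations. So can the exact SimRank matrix of any weighted digraph. By (2), $\gamma\le(13-\sqrt7)/4<2.589$.*

*Proof.* If $A=VFV^{-1}$, then $H(A;P,B)=H(F;PV,V^{-1}B)$. Cut $F$ by Lemma 2 and compute the value at $N$ by Lemma 3. Restore the at most $2n^\beta$ changed columns by Theorem 1. Lemma 1 then gives $S$. For the numerical bound, take $\beta=(\sqrt7-1)/4$. Then $\beta<1/2$ and $3-\beta=2+\beta+1/(4+4\beta)$. ∎

Subcubic time does not depend on the recent bounds (2). The tables of Le Gall and Urrutia [16], with $\beta=0.35$, give $\gamma<2.666$. Square multiplication alone gives $\gamma\le\omega+(3-\omega)/(4-\omega)$, which is below 3 for any $\omega<3$.

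In the *lazy pair walk* of a Markov chain, one of two walkers is chosen uniformly at each step and moves. The expected times until they meet determine the conditions for selection in evolutionary dynamics on graphs [7].

**Corollary 1.** *All expected meeting times of the lazy pair walk of an irreducible $n$-state chain can be computed exactly in $O(n^{2.589})$ arithmetic operations.*

(The proof is in Appendix A.)

## 5 Quadratic-Time Updates for $K$ Iterations

Updates become cheaper if we accept the iterate $S_K$ and produce scores on demand. We combine the telescoping idea behind [2] with the recurrence for the diagonal corrections due to Yu and McCann [5].

**Theorem 4.** *Using $O(Kn^2)$ memory, $S_K$ can be maintained deterministically in $O(K^2n^2)$ arithmetic operations per edge update. An entry can be retrieved in $O(Kn)$ operations and a column in $O(K(m+n))$.*

*Proof.* Induction on $k$ gives

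$$S_k=\sum_{l=0}^kC^lQ^l\operatorname{diag}(d_{k-l})(Q^l)^T,\qquad d_k=\mathbf 1-\sum_{l=1}^kC^l(Q^l\circ Q^l)\,d_{k-l}.$$

Store $Q^l$ and $d_l$ for $l\le K$. If $\tilde Q=Q+uv^T$, then

$$\tilde Q^l-Q^l=\sum_{s<l}(\tilde Q^su)(v^TQ^{l-1-s}).$$

Updating the powers takes $O(K)$ matrix–vector products and $O(K^2)$ outer products. Recomputing all $d_k$ takes $O(K^2)$ matrix–vector products. An entry of $S_K$ is a sum of $K+1$ inner products of weighted rows. A column follows from the stored rows by Horner's rule in $Q$. ∎

For $K=n^{o(1)}$, the update costs $n^{2+o(1)}$. This improves on recomputation, which costs $O^*(\min(nm,n^\omega))$, when $\omega>2$ and $m\ge n^{1+\Omega(1)}$.

## 6 Lower Bounds

### 6.1 Updating from the old scores

A graph whose update reveals a matrix product is easy to build from Example 1. The difficulty is that the algorithm must be handed the old scores, which themselves contain matrix products. We arrange that it needs only smaller products, and recurse.

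**Theorem 5.** *Let $C$ be rational. Suppose a deterministic word-RAM algorithm is given an unweighted acyclic graph with no path longer than three edges, its exact SimRank matrix, and one edge to insert. Suppose it returns all new scores to within $C^3/n^2$ in time $T(n)$, where $T(n)/n^2$ is nondecreasing. Then $n\times n$ matrices of $O(\log n)$-bit integers can be multiplied in time $\tilde O(T(O(n)))$.*

*Proof.* Let $u_1,\dots,u_p,v_1,\dots,v_p\in\{\pm1\}^p$. Suppose we know the Gram matrix of the $u_i$ and that of the $v_j$. We obtain all $u_i\cdot v_j$ with one call.

Form the $2p$ vectors $(u_i,u_i)$ and $(v_j,-v_j)$ of length $2p$. All their inner products are known, since those between the two families are zero. Build a graph with four layers:

- sources $o_1,o_2$;
- nodes $g_1,g_1',g_2,g_2'$, with edges $o_1\to g_1$ and $o_2\to g_2$;
- nodes $x_{k,+}$ and $x_{k,-}$ for $k\le2p$, with in-neighbours $g_1,g_1'$ if $k\le p$ and $g_2,g_2'$ otherwise;
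- a sink for each of the $2p$ vectors $a$, with in-neighbours $x_{k,a_k}$ for $k\le 2p$.

There are $6p+6$ nodes. Scores between different layers vanish, and the first two layers have identity score matrices. Distinct nodes of the third layer have score $C/2$ if they lie in the same half, and 0 otherwise.

Each sink has $p$ in-neighbours in each half. Distinct sinks $a,b$ share $p+a\cdot b/2$ in-neighbours. Hence

$$S_{ab}=\frac{C}{4p^2}\Big[\big(1-\tfrac C2\big)\big(p+\tfrac{a\cdot b}2\big)+Cp^2\Big].$$

So the old matrix can be written down in $O(p^2)$ time.

Insert $o_1\to g_1'$. The scores in the first half of the third layer change by $\frac{C^2}2(J-I)$, and the other scores in that layer do not change. The score of the sinks for $u_i$ and $v_j$ therefore changes by

$$\frac{C^3}{8p^2}\Big(p^2-\frac{p+u_i\cdot v_j}{2}\Big).$$

The bracket is an integer, and the allowed error is below $C^3/(16p^2)$. Rounding recovers $u_i\cdot v_j$.

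Let $G(p)$ be the time to compute the Gram matrix of $p$ sign vectors of length $p$. Given $2p$ vectors of length $2p$, halve both the set of vectors and the set of coordinates. Four recursive calls and two updates suffice, so

$$G(2p)\le4G(p)+2T(6p+6)+O(p^2).$$

Thus $G(n)=O(T(6n)\log n)$ for $n$ a power of two. After padding, a product of sign matrices is a block of a Gram matrix. Products of 0/1 matrices follow by an affine substitution, and integer products by binary expansion. ∎

Conversely, $O(\log n)$ iterations with $O(\log n)$-bit fixed-point numbers reach this accuracy without the old scores. The two problems are therefore equivalent up to polylogarithmic factors. On the graphs above, $S_K=S$ for all $K\ge3$. So an $O(Kn^2)$ update of the kind given in [2] would, in the original model, multiply matrices in $\tilde O(n^2)$ time.

### 6.2 Updating with an index

An algorithm may store more than the old scores, so we now use a model in the style of [21].

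An *index* is a list of $M$ real cells, each a semialgebraic function of the edge weights. It contains everything the algorithm retains, including the graph and the old scores, and building it is free. An update or query is a deterministic computation tree. The tree may depend on the nodes named in the request, and its inputs are the cells and the new weight. A step is one operation $+,-,\times,\div$, one sign test, or the writing of one value. Real constants are allowed. Let $T$ be the worst-case number of steps on $n$-node graphs.

**Theorem 6.** *In this model, suppose all scores are output exactly after an edge insertion.*

*(a) If $M\ge n^2$, then $T=\Omega\big((n^5/M)^{\omega/3}/\log n\big)$. This holds even for a unit-weight insertion into a weighted acyclic graph with no path longer than three edges. It therefore also holds for $S_K$ with $K\ge3$.*

*(b) For the fixed point $S$, on general weighted graphs with arbitrary inserted weights, $T=\Omega\big(n^{5\omega/(3+\omega)}/\log n\big)$ for every $M$.*

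(The proof is in Appendix B.)

For $M=n^{2+o(1)}$, part (a) gives $T\ge n^{\omega-o(1)}$, which matches Theorem 2. The exponent in (b) exceeds 2 whenever $\omega>2$. Hence, in this model, exact all-pairs updates in $n^{2+o(1)}$ steps are possible **if and only if $\omega=2$**, however much is precomputed.

### 6.3 Maintaining one pair

**Theorem 7.** *Let $1\le r\le\log n/\log\log n$ be an integer, and let $K\ge6r+2$. In the same model, maintaining one fixed entry of $S$ or of $S_K$ exactly, under weighted insertions into a weighted acyclic graph, requires*

$$T=\Omega\big(n^{2-1/r}/r^3\big)$$

*steps for some update or query, for every $M$. In particular, $T=\Omega(n^2/\log^4n)$ for $S$, and for $S_K$ when $K\ge\log n$.*

(The proof is in Appendix C.)

So for $K=\lceil\log n\rceil$, Theorem 4 is optimal in this model up to a polylogarithmic factor.

Theorem 7 also separates the two SimRank models. The $K$-th linearised iterate is a block of the inverse of a unitriangular matrix of order $O(Kn)$, built from the weight matrix and the inverse in-weights. An edge update changes $O(K)$ entries of that matrix. Sankowski's dynamic inverse [22] handles an entry update or query in $O((Kn)^{1.5})$ operations. For logarithmic $K$, one linearised score thus costs $\tilde O(n^{1.5})$, while one original score needs nearly $n^2$.

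## 7 Related Work

### 7.1 Incremental SimRank

The matrix methods of Li et al. [3] and Yu et al. [2] concern the linearised model. For the original model, TSF [8] and READS [9] maintain sampled walks, and Wang, Lian and Chen [10] maintain an additive approximation by local push. Our lower bounds concern exact or inverse-polynomial accuracy on dense graphs, and do not conflict with these methods.

Kressner, Massei and Robol [12] use low-rank updates to solve Sylvester equations numerically, without a diagonal constraint. Karczmarz and Sankowski [13] maintain Frobenius forms and matrix powers. We borrow their packing in Lemma 3, but the sum of entrywise squares needs identity (4).

Frandsen, Hansen and Miltersen [21] proved $\Omega(n)$ bounds for dynamic matrix problems by counting. The dimension count in Theorem 7 is of that kind. The new part is a graph in which a few updates expose nearly $n^2$ independent parameters through one score. The passage from programs to bilinear algorithms in Theorem 6 adapts Strassen's argument [20].

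### 7.2 Batch SimRank

The diagonal correction and its linear system are due to Maehara, Kusumoto and Kawarabayashi [4], who estimate the coefficients by sampling. ExactSim [11] computes single-source scores to a small additive error with high probability, rather than solving (1) exactly.

McAvoy [7] reduces meeting times on undirected graphs to an analogous system. He identifies forming that system as the bottleneck, and forms it in $O(n^3\log^2n)$ operations from an eigendecomposition. Theorem 3 lowers the exponent and needs neither reversibility nor eigenvalues.

## 8 Conclusions

In the original SimRank model, an exact all-pairs update costs $n^{\omega\pm o(1)}$ algebraic operations with a near-quadratic index. Maintaining one score of the $\lceil\log n\rceil$-th iterate costs $n^2$ up to polylogarithmic factors, with any index. Both lower bounds are for real-weighted graphs. Low-rank updating also yields the exact solution from scratch in $O(n^{2.589})$ arithmetic operations.

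Three questions remain open. We do not know whether the exact solution can be computed from scratch in $O^*(n^\omega)$ operations. With an unlimited index, a gap remains between the update exponents $5\omega/(3+\omega)$ and $\omega$. Finally, our bounds are not tight on sparse graphs.

## Appendix A: Proof of Corollary 1

Let $Q$ be the transition matrix and $\pi$ its stationary distribution. The walkers meet almost surely. So the matrix $\tau$ of meeting times is the unique symmetric matrix with zero diagonal such that

$$(I-Q)\tau+\tau(I-Q)^T=2J+\operatorname{diag}(d)$$

for some $d$.

Put $L=I-Q+\mathbf 1\pi^T$. Its eigenvalues have positive real parts, and $L\mathbf 1=\mathbf 1$ and $L^T\pi=\pi$. With $\mathcal L(X)=LX+XL^T$ and $w=\tau\pi$, the equation becomes

$$\mathcal L(\tau)=2J+\operatorname{diag}(d)+\mathbf 1w^T+w\mathbf 1^T.$$

Let $B=(I+L)^{-1}$ and $A=B(I-L)$. Then $A$ is stable, and $\mathcal L(X)=Y$ is equivalent to $X-AXA^T=2BYB^T$. We also have

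$$\mathcal L^{-1}(2J)=J,\qquad \mathcal L^{-1}(\mathbf 1w^T)=\mathbf 1(Bw)^T,\qquad \mathcal L^{-1}(Y)\pi=BY\pi.$$

The conditions that $\tau$ has zero diagonal and that $\tau\pi=w$ therefore read

$$\mathbf 1+2H(A;I,B)\,d+2Bw=0,$$
$$\mathbf 1+B\operatorname{diag}(\pi)\,d+(\pi^TBw)\mathbf 1+Bw=w.$$

Every solution $(d,w)$ of these $2n$ equations gives a solution $\tau$ of the original equation, and $\tau$ determines $(d,w)$. So the system is nonsingular. Form it by Theorem 3, solve it, and recover $\tau$ by Lemma 1. ∎

## Appendix B: Proof of Theorem 6

Here and in Appendix C we use two facts [23]. A semialgebraic function is smooth on a dense open set. In a finite semialgebraic cover of an open set, some member has interior. Hence, for finitely many computation trees, there is an open box of inputs on which all cells are smooth and each tree follows a single path.

**The graph.** Let $p=\lfloor n/5\rfloor$. We may assume $M\le p^3/8$, since otherwise the bound in (a) follows from the output size. Put $t=\lceil2M/p^2\rceil$ and $q=\lfloor p/t\rfloor\ge2$.

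Take a *control graph* with designated pairs of distinct nodes $g_l,g_l'$ for $l\le t$. Add $t$ groups of $q$ middle nodes, where each node of group $l$ has unit-weight in-edges from $g_l$ and $g_l'$. Add two families of $p$ sinks, and pad with isolated nodes.

Let $Z$ be a $(q-1)\times q$ matrix with orthonormal rows orthogonal to $\mathbf 1$. The transition probabilities from the two families to group $l$ are

$$\tfrac1{tq}J+E_lZ\qquad\text{and}\qquad\tfrac1{tq}J+E_l'Z.$$

The parameters $E_l,E_l'\in\mathbb R^{p\times(q-1)}$ range over a small neighbourhood of zero.

Distinct nodes of group $l$ have score $\sigma_l=\frac C2(1+S_{g_lg_l'})$. The score matrix of the middle nodes is $\bigoplus_l(1-\sigma_l)I$ plus a matrix that is constant on each pair of groups. The block of scores between the two families is therefore

$$C\sum_{l=1}^t(1-\sigma_l)E_lE_l'^T+\kappa J,\tag{5}$$

where $\kappa$ does not depend on the parameters.

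**Choosing the updates.** For (a), the control graph consists of sources $o_l$, edges $o_l\to g_l$, and isolated nodes $g_l'$. Consider the $t$ alternative insertions $o_j\to g_j'$, each applied to the initial index. The resulting vectors $(1-\sigma_l)_l$ are the rows of the nonsingular matrix $(1-\frac C2)J-\frac{C^2}2I$.

For (b), we may assume $T\le p^3/16$. Define $t$ using $2T$ in place of $M$. The control graph is a unit-weight path $o\to z_0\to z_1\to\dots\to z_t$, with $g_l=z_0$ and $g_l'=z_l$. Insert a loop at $z_0$ of weight $\theta/(1-\theta)$. Then $S_{z_0z_l}=(C\theta)^l$, so the polynomials $1-\sigma_l(\theta)$ are linearly independent.

On an open box of parameters and values of $\theta$, the update follows one path and reads at most $2T$ cells. Discard the other cells and put $M=2T$. Choose $t$ values of $\theta$ in the box for which the vectors $(1-\sigma_l)_l$ are independent.

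In both cases, (5) shows that on an open set all the products $E_lE_l'^T$ are computed from $M$ smooth cells by a straight-line program. This program has at most $tT$ multiplications and divisions, apart from linear operations.

**Taking second derivatives.** Fix a point of the open set. For a smooth function $f$, let $\partial f$ be its mixed second derivative there, viewed as a bilinear form in the directions $E=(E_l)$ and $E'=(E_l')$. We have

$$\partial(fg)=f\,\partial g+g\,\partial f+Df(E)\,Dg(E')+Dg(E)\,Df(E').$$

For a quotient $f/g$, apply this identity to $f=(f/g)\,g$ and solve for $\partial(f/g)$. By induction, the mixed derivative of every computed value lies in $\mathcal P+\mathcal Z$. Here $\mathcal P$ is spanned by $2tT$ rank-one forms, and $\mathcal Z$ is spanned by the mixed derivatives of the $M$ cells.

Let $\mathcal W$ be the span of the $\nu=tp^2$ independent forms $(E_lE_l'^T)_{ij}$. Then $\mathcal W\subseteq\mathcal P+\mathcal Z$. So $\mathcal Y=\mathcal W\cap\mathcal P$ has dimension at least $\nu-M\ge\nu/2$.

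**Recovering all of $\mathcal W$.** Declare the forms $(E_lE_l'^T)_{ij}$ orthonormal. Consider the finite group generated by permutations of $l$ and by signed permutations of the rows of each $E_l$ and each $E_l'$. It preserves rank-one forms and permutes this basis transitively up to sign. For any two basis forms, some row sign change negates exactly one of them.

Hence the orthogonal projection onto $g\mathcal Y$, averaged over group elements $g$, equals $(\dim\mathcal Y/\nu)I$. Let $\mathcal Y'\subseteq\mathcal W$ have codimension $e$. For some $g$, the product of the projections onto $\mathcal Y'^\perp$ and $g\mathcal Y$ has trace at least $e/2$. Its rank is at least its trace, so $\mathcal Y'+g\mathcal Y$ has codimension at most $e/2$.

It follows that at most $1+\log\nu$ translates of $\mathcal Y$ span $\mathcal W$. The direct sum of $t$ matrix products of format $p\times(q-1)\times p$ therefore has rank $O(tT\log n)$.

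Schönhage's asymptotic sum inequality [19] states that a direct sum of $t$ products of format $a\times b\times c$, with $abc>1$, has rank at least $t(abc)^{\omega/3}$. Since $p^2(q-1)=\Omega(n^5/M)$, this proves (a). Substituting $M=2T$ gives $T^{1+\omega/3}\log n=\Omega(n^{5\omega/3})$, which proves (b). ∎

## Appendix C: Proof of Theorem 7

Let $b$ be the largest even integer with $36rb^r\le n$, and put $p=b^r$. Call the elements of $\{1,\dots,b\}^r$ *tracks*.

**The graph.** There are layers $0,\dots,6r+2$. From bottom to top, they form $r$ lower stages, one central step, $r$ upper stages, and a last step to two nodes $a,a'$. Every layer except the last has one node per track.

A stage consists of three steps. Each of its two inner layers also contains $b-1$ *hubs*. All edges from each layer to the next are present, except those entering the hubs of a second inner layer.

Every node above layer 0 has in addition a private source as an in-neighbour. This source absorbs the unused transition probability and contributes nothing to the scores of distinct nodes. There are at most $36rp\le n$ nodes, and we pad with isolated ones. Let $\zeta$ be the vector of transition probabilities between layers. It ranges over an open set.

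The updates insert, in each stage and for each $c\le b-1$, an edge from hub $c$ of the first inner layer to hub $c$ of the second. The weight of this edge sets one transition probability. Let $\theta$ be the vector of these $2r(b-1)$ probabilities.

Let $Q_j$ be the block of $Q$ with rows in layer $j$ and columns in layer $j-1$. The off-diagonal scores within the layers satisfy

$$X_0=0,\qquad X_j=C\operatorname{off}\big(Q_j(I+X_{j-1})Q_j^T\big).\tag{6}$$

So the final score $S_{aa'}$ is a polynomial $f(\zeta,\theta)$, and it equals $(S_K)_{aa'}$ for $K\ge6r+2$. Let $\Psi(\zeta)$ be its vector of coefficients as a polynomial in $\theta$.

**A fast algorithm forces low rank.** On an open box of values $(\zeta,\theta)$, the updates and the final query follow one path. They read at most $4rbT$ cells of the initial index. The coefficients $\Psi(\zeta)$ are fixed linear combinations of the values of $f$ at finitely many $\theta$ in the box. Hence $\Psi$ factors smoothly through those cells, and its Jacobian has rank at most $4rbT$ on an open set.

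Since $\Psi$ is polynomial, the same rank bound holds at **every real** $\zeta$, including values that are not probabilities. We now choose such a value.

**A point of high rank.** In all three steps of each stage, let the block between tracks be the identity. Give hub $c$ of the first inner layer the row $v_c^T$ over the tracks below it. Give hub $c$ of the second inner layer the column $u_c$ over the tracks above it. Set the other entries of $\zeta$ in the stage to zero. Let the central step be a $p\times p$ matrix $W$, and let the rows of $a$ and $a'$ be $\mathbf 1^T$.

Let $\mathcal B_i$ be a basis of the zero-sum functions on tracks that depend only on coordinate $i$. It has $b-1$ elements. In the $i$-th lower stage from the bottom, take $u_c=\mathbf 1$ and let $v_c$ run through $\mathcal B_i$. In the $i$-th upper stage from the top, take $v_c=\mathbf 1$ and let $u_c$ run through $\mathcal B_i$.

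Consider a monomial containing exactly one variable from each stage, each to the first power. Set the other variables to zero, and define

$$\mathcal A_{u,v}(X)=\operatorname{off}\big(u(Xv)^T+(Xv)u^T\big).$$

If the terms $I$ in (6) are omitted, a stage with chosen variable $\theta_c$ maps $X$ to $C^3\big(X+\theta_c\,\mathcal A_{u_c,v_c}(X)\big)$.

Only the term $I$ in the very first step contributes to our monomial. The one in the second step is removed by $\operatorname{off}$, because $Q_2$ is diagonal. Later ones do not involve the variable of the first stage. The first stage thus contributes $C^3\mathcal A_{u_c,v_c}(I)$.

Put $Y(w)=\mathbf 1w^T+w\mathbf 1^T-2\operatorname{diag}(w)$. Then $\mathcal A_{\mathbf 1,v}(I)=Y(v)$. If $v$ is orthogonal to both $\mathbf 1$ and $w$, then $Y(w)v=-2\,w\circ v$, and so

$$\mathcal A_{\mathbf 1,v}(Y(w))=-2\,Y(w\circ v).$$

This orthogonality holds when $v\in\mathcal B_i$ and $w$ does not depend on coordinate $i$. The lower stages therefore produce a nonzero multiple of $Y(w)$, where $w$ is the entrywise product of the chosen members of $\mathcal B_1,\dots,\mathcal B_r$.

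On symmetric matrices with zero diagonal, the adjoint of $\mathcal A_{u,v}$ for the trace inner product is $\mathcal A_{v,u}$. The last step applies the functional $X\mapsto\frac C2\operatorname{tr}(Y(\mathbf 1)X)$. Pulling it back through the upper stages gives, in the same way, a nonzero multiple of $Y(w')$. Here $w'$ is the product of the vectors chosen in the upper stages.

Now restrict $W$ to matrices with zero row and column sums. Up to a nonzero constant, the coefficient of the monomial is

$$\operatorname{tr}\big(Y(w')\,W\,Y(w)\,W^T\big)=4\,w'^T(W\circ W)\,w.$$

The $(b-1)^r$ possible vectors $w$ are linearly independent, and so are the vectors $w'$. We thus obtain $(b-1)^{2r}$ independent linear functionals of $W\circ W$.

Since $p$ is even, there is a sign matrix $W_0$ with zero row and column sums. At $W_0$, the derivative of $W\circ W$ is the injective map $E\mapsto2W_0\circ E$. Its domain has dimension $(p-1)^2$, so its image has codimension $2p-1$. The Jacobian of $\Psi$ therefore has rank at least $(b-1)^{2r}-2p$, and

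$$4rbT\ge(b-1)^{2r}-2p.$$

**The parameters.** By maximality, $(b+2)^r>n/(36r)$. For large $n$ and $r\le\log n/\log\log n$, this gives $b\ge6r$. Hence

$$(b-1)^r\ge(b+2)^r\Big(1-\frac{3r}{b+2}\Big)\ge\frac n{72r}.$$

Also $p\le n$ and $b\le n^{1/r}$, so $T=\Omega(n^{2-1/r}/r^3)$. For $r=\lfloor\log n/\log\log n\rfloor$ and large $n$, we have $n^{1/r}=O(\log n)$ and $6r+2\le\log n$. This gives the last statement of the theorem. ∎
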